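# Individual Rationality in Hedonic Games with Nested Size Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an additively separable hedonic game with $n$ agents and integer valuations, together with $k$ size intervals, we ask for an individually rational partition into $k$ coalitions whose sizes lie in these intervals. Fioravantes, Gahlawat, Melissinos, and Schierreich (2026) showed that this problem is fixed-parameter tractable when parameterized jointly by the vertex cover number $\vartheta$ of the preference graph, the maximum absolute weight $\omega$, and $k$. They could drop the parameter $k$ only for unconstrained sizes.

We prove that $k$ cannot be dropped in general, unless FPT = W[1]. The problem is W[1]-hard parameterized by $\vartheta$, even for symmetric valuations in $\{-1,0,1\}$. The hardness comes from nested intervals. If every chain of strictly nested intervals has length at most $\nu$, the problem is solvable in time $\nu^{\vartheta}(2\vartheta\omega)^{O(\vartheta^2)}n^{O(1)}$. In particular, it is fixed-parameter tractable in $\vartheta+\omega$ for any number of coalitions of prescribed sizes. For arbitrary intervals and bounded weights, the problem is equivalent to the satisfiability of a conjunction of truth tables, under reductions in which $\vartheta$ and the number of tables are linearly related.

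## 1 Introduction

A conference has to divide its participants among parallel working groups. Each room has a capacity, each group needs a minimum attendance, and nobody should dislike their group so much that they walk out. Suppose that all strong feelings involve a handful of people. If one of them tolerates little company, we would like to give that person a room with a low minimum. We would also like that room to have a low capacity, so that few seats are wasted. These two wishes conflict when one room takes between 10 and 90 people and another takes between 40 and 60. We show that this conflict governs the complexity of the problem.

The setting is that of *additively separable hedonic games* (ASHGs) [3] with *size-constrained coalitions* (ASHG-SCC), as introduced by Fioravantes et al. [10]. Each of $k$ coalitions has its own lower and upper bound on its size. The outcome must be *individually rational* (IR), meaning that no agent would rather be alone.

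Let $\vartheta$ be the vertex cover number of the preference graph and $\omega$ the maximum absolute weight. For weights in unary, Fioravantes et al. solve ASHG-SCC in time $n^{O(\vartheta)}$, and they prove W[1]-hardness using large weights [10, Theorems 4.1 and 4.2]. If only the number of coalitions is prescribed, they obtain an FPT algorithm for the parameter $\vartheta+\omega$ [10, Theorem 4.3]. With size bounds, they name the case $k>\vartheta$ as an obstacle and add $k$ to the parameter [10, Proposition 4.4]. This leaves open whether small weights and a small vertex cover suffice.

**Table 1.** The complexity of ASHG-SCC. The nesting depth of the size intervals is denoted by $\nu$.

| Restrictions | Parameter | Complexity | Reference |
|---|---|---|---|
| none | $\vartheta+\omega+k$ | FPT | [10] |
| symmetric binary valuations | $\vartheta$ | W[1]-hard | Theorem 3.2 |
| symmetric binary valuations, $\nu\le n^{\varepsilon}$ for fixed $\varepsilon>0$ | $\vartheta$ | W[1]-hard | Corollary 3.3 |
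| none | $\vartheta+\omega+\nu$ | FPT | Theorem 4.3 |
| prescribed sizes, or $\nu\le n^{o(1)}$ at a computable rate | $\vartheta+\omega$ | FPT | Corollary 4.4 |
| none | $\vartheta+\omega$ | W[1]-complete | Corollary 5.2 |

### 1.1 Our Contribution

Our results are summarized in Table 1. First, ASHG-SCC is W[1]-hard parameterized by $\vartheta$, even if the valuations are symmetric and binary, that is, in $\{-1,0,1\}$. Unless FPT = W[1], this separates the two models of [10], all of whose hardness results apply to both. The reduction uses size intervals with a common midpoint.

Second, deep nesting is necessary for hardness. In Proposition 4.4 of [10], we replace $k$ by the *nesting depth* $\nu\le k$. The nesting depth equals one for prescribed sizes [2], for common bounds [5], and for instances with only upper or only lower bounds. The threshold is sharp: depth $n^{o(1)}$ is tractable, and depth $n^\varepsilon$ is hard.

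Third, we ask whether the exponent of the $n^{O(\vartheta)}$ algorithm can be reduced for bounded weights. The lower bound on the exponent in [10] uses large weights and assumes the Exponential Time Hypothesis (ETH), which recent manuscripts claim to refute (see [14]). None of our results assumes ETH. We instead give reductions in both directions between ASHG-SCC and the satisfiability of $m$ truth tables on at most $\ell$ variables each. An $f(\vartheta,\omega)\,n^{o(\vartheta)}$ algorithm exists if and only if the latter problem has an $f(m)\,2^{o(m)\ell}$ algorithm.

Individual rationality has the same meaning in fractional and modified fractional games [10, Lemma 3.1], so all results hold for these games too.

### 1.2 Related Work

Schierreich and Schlotter [17] study the same constraints under friend-oriented preferences and give an FPT algorithm in $\vartheta$ for prescribed sizes. Representing those preferences additively requires weights that grow with $n$, so their setting is incomparable with ours. Without positive values, IR partitions are proper colorings. Coloring is FPT in the vertex cover number for equitable class sizes [9] and for individual upper bounds [1].

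Our reduction borrows two gadgets: pairs of agents with opposite valuations that enforce an equation [10], and guards without friends [17]. Lists of admissible integers are a known source of W[1]-hardness [12]. We show how size *intervals* can simulate such lists. To keep the parameter linear, we use the Fourier characterization of periodic functions that underlies Simon's algorithm [18]. Fourier transforms were used to transpose matrices, in a different model, by Harvey and van der Hoeven [13].

On the algorithmic side, the N-fold program and the pooling of coalitions that avoid the vertex cover are adapted from [10]. We apply the Steinitz lemma as in [7, 8]. Checking linear equations digit by digit is a classical technique from automata theory [4].

## 2 Preliminaries

We write $[a,b]$ for the set of integers from $a$ to $b$, and $[b]=[1,b]$. Logarithms are binary. The letter $f$ denotes a computable nondecreasing function that may change between occurrences.

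### 2.1 Hedonic Games

There are $n$ agents. Agent $a$ has an integer value $v_a(b)$ for each agent $b$, with $v_a(a)=0$. We put $v_a(X)=\sum_{b\in X}v_a(b)$. A coalition $X$ is *IR* if $v_a(X)\ge0$ for all $a\in X$. The valuations are *symmetric* if $v_a(b)=v_b(a)$ for all $a,b$.

The *preference graph* $G$ joins two agents if at least one of them has a nonzero value for the other. We assume that $G$ has an edge, since otherwise every coalition is IR. Thus $\vartheta=\operatorname{vc}(G)\ge1$ and $\omega=\max_{a,b}|v_a(b)|\ge1$.

An instance of ASHG-SCC also has $k$ *slots*. Their bounds satisfy $1\le\operatorname{lb}(j)\le\operatorname{ub}(j)\le n$ and $\sum_j\operatorname{lb}(j)\le n\le\sum_j\operatorname{ub}(j)$. A *solution* is a partition $(\pi_1,\dots,\pi_k)$ of the agents into IR coalitions with $\operatorname{lb}(j)\le|\pi_j|\le\operatorname{ub}(j)$ for all $j$.

**Definition 2.1.** Slot $j$ is *strictly inside* slot $j'$ if $\operatorname{lb}(j')<\operatorname{lb}(j)$ and $\operatorname{ub}(j)<\operatorname{ub}(j')$. The *nesting depth* $\nu$ is the maximum number of slots in a sequence in which each slot is strictly inside the next.

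### 2.2 Parameterized Complexity

We refer to [6] for background. An instance of **Table SAT** consists of $m$ Boolean constraints, each given by a list of variables and a full truth table. We denote the largest arity by $\ell$. The question is whether one assignment satisfies all constraints. Exhaustive search takes time $2^{O(m\ell)}$.

Table SAT is W[1]-complete parameterized by $m$. To express that an $\eta$-vertex graph has a $t$-clique, encode each of $t$ vertices by $\lceil\log\eta\rceil$ variables and use one table for each pair. Conversely, create a vertex for each satisfying assignment of each table, and join consistent assignments of different tables. This graph has an $m$-clique exactly when the instance is satisfiable.

### 2.3 Integer Programming

We use three known results.

**Theorem 2.2 (Steinitz lemma [11]).** *Vectors in $\mathbb R^q$ that have maximum norm at most $\omega$ and sum to zero can be ordered so that every prefix sum has maximum norm at most $q\omega$.*

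In an *N-fold ILP*, the nonnegative integer variables are divided into *bricks*. There are $r$ global equations. Each brick also has at most $s$ local equations involving only its own variables.

**Theorem 2.3 ([7]).** *Feasibility of an N-fold ILP whose matrix entries have absolute value at most $a$ can be decided in time $(2rsa)^{O(r^2s+rs^2)}$ times a polynomial in the input size.*

**Theorem 2.4 ([15]).** *ILP feasibility is FPT parameterized by the number of variables.*

## 3 Nested Bounds Are Hard

We pass through a problem that we call **List Equations**. Its input is a matrix $A\in\{-1,0,1\}^{\mu\times r}$, an integer $U\ge1$ in unary, and lists $D_1,\dots,D_r\subseteq[-U,U]$. The question is whether $Az=0$ for some $z\in D_1\times\dots\times D_r$.

Any two of $m$ truth tables may share variables. Nevertheless, $O(m)$ equations suffice to check that all of them agree.

**Lemma 3.1.** *Let $m$ be a power of two. In time $f(m)2^{O(\ell)}$, an instance of Table SAT can be transformed into an equivalent instance of List Equations with $r=4m$, $\mu=2m$, and $U\le f(m)4^\ell$.*

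*Proof.* We first turn the instance into an $m\times m$ crossword.

**The crossword.** Group the variables by the set of tables in which they occur. Color each group with the colors $[m]$ as evenly as possible. Let $V_{a,b}$ be the set of variables of table $a$ that have color $b$. There are at most $2^m$ groups, so
$$|V_{a,b}|\le h:=\lfloor\ell/m\rfloor+2^m.$$

A *letter* in cell $(a,b)$ is an assignment to $V_{a,b}$, encoded as an integer in $[0,2^h-1]$. A *word* for row $a$ is a satisfying assignment of table $a$. A word for column $b$ is any assignment to the at most $mh$ variables of color $b$. By restriction, a word puts a letter in each cell of its row or column.

The instance is satisfiable if and only if we can choose words for all rows and columns that agree in every cell. Indeed, the column words form a global assignment, and agreement says that its restriction to each table is the chosen row word.

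**The agreement condition.** Identify the $2m$ rows and columns, together called *lines*, with the elements of $H=\mathbb F_2^{\log(2m)}$. Suppose that a word is chosen for line $i$. If one of the lines $i$ and $i\oplus d$ is a row and the other a column, let $x_i(d)$ be the letter that line $i$ puts in their common cell. Otherwise, let $x_i(d)=0$. The chosen words agree if and only if
$$x_i(d)=x_{i\oplus d}(d)\qquad\text{for all }i,d\in H.$$

Put $\hat x_\xi(d)=\sum_{i\in H}(-1)^{\xi\cdot i}x_i(d)$. For fixed $d$, the function $i\mapsto x_{i\oplus d}(d)$ has Walsh–Hadamard transform $\xi\mapsto(-1)^{\xi\cdot d}\hat x_\xi(d)$. The transform is injective, so agreement is equivalent to
$$\hat x_\xi(d)=0\qquad\text{whenever }\xi\cdot d=1.\tag{1}$$

**The equations.** Let $\beta=4m2^h$. In exponents of $\beta$, read $d\in H$ as an integer in $[0,2m-1]$. We introduce two kinds of variables.

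- For each line $i$, the list of $z_i$ consists of the numbers $\sum_d x_i(d)\beta^d$ arising from the words of that line.
- For each $\xi\in H$, the list of $y_\xi$ consists of all numbers $\sum_d e_d\beta^d$ with integer digits $|e_d|<\beta/2$ such that $e_d=0$ whenever $\xi\cdot d=1$.

The equations are
$$y_\xi-\sum_{i\in H}(-1)^{\xi\cdot i}z_i=0\qquad(\xi\in H).$$

A choice of words forces $y_\xi=\sum_d\hat x_\xi(d)\beta^d$, where $|\hat x_\xi(d)|<2m2^h=\beta/2$. An integer has at most one base-$\beta$ representation with digits of absolute value less than $\beta/2$. Hence all $y_\xi$ belong to their lists exactly when (1) holds.

Finally, all numbers are bounded in absolute value by $U=\beta^{2m}\le f(m)4^\ell$, and the lists can be enumerated in the stated time. ∎

We now encode the lists by size intervals. In every solution, the total unused capacity is $\sum_j\operatorname{ub}(j)-n$. We choose this number so that certain coalitions must have sizes equal to their lower bounds.

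**Theorem 3.2.** *ASHG-SCC is W[1]-hard parameterized by $\vartheta$, even if the valuations are symmetric and binary and all size intervals have the same midpoint. More precisely, an instance of Table SAT can be transformed in time $f(m)2^{O(\ell)}$ into an equivalent instance of this kind with $\vartheta\le16m$.*

*Proof.* Add trivially true tables until their number is the next power of two, $m'<2m$. Apply Lemma 3.1 to obtain $A$, $U$, and $D_1,\dots,D_r$.

**Construction.** We create the following *main agents*:

- *guards* $g_0,g_1,\dots,g_r$;
- *checkers* $c_i^+$ and $c_i^-$ for each $i\in[\mu]$;
- a set $T_j$ of $2U$ *tokens* and a set $W_j$ of $U$ *counterweights* for each $j\in[r]$;
- *padding* sets $P_0,\dots,P_r$, where $|P_0|=3U(r+1)-1$ and $|P_j|=3Uj-1$ for $j\in[r]$.

Let $Q$ be the number of main agents. All other agents are *fillers*, whose number we fix below.

The agents in $\{g_j\}\cup P_j$ are *permitted* to join only $g_j$. Tokens in $T_j$ are permitted to join $g_0$ and $g_j$. Checkers and counterweights are permitted to join only $g_0$, and fillers are permitted to join no guard.

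Each guard has an edge of weight $-1$ to every agent not permitted to join it. Checker $c_i^\pm$ has value $\pm A_{ij}$ for each agent in $T_j$ and value $\mp A_{ij}$ for each agent in $W_j$. All these values are symmetric, and all other values are zero. The guards and checkers form a vertex cover of size $r+1+2\mu=8m'+1\le16m$.

Define
$$S=[3U(r+1),Q]\ \cup\ \bigcup_{j\in[r]}\{3Uj+U-z: z\in D_j\}.$$
The part arising from $D_j$ lies in the *window* $[3Uj,3Uj+2U]$. The windows are pairwise disjoint and lie below $3U(r+1)$.

For each $s\in S$, create a slot with bounds $\operatorname{lb}(s)=s$ and $\operatorname{ub}(s)=2Q-s$. The number of fillers is
$$F=\sum_{s\in S}\operatorname{ub}(s)-(2r+1)Q.$$
Since $n=F+Q$, we have
$$\sum_{s\in S}\operatorname{ub}(s)-n=2rQ.\tag{2}$$

We check that this is a valid instance. Put $K=Q-3U(r+1)$. Counting the agents in $\{g_j\}\cup P_j\cup T_j\cup W_j$ for $j\in[r]$ gives $K\ge6Ur$, and hence $K\ge Q/2$. As $|S|>K\ge2r+2$ and every upper bound is at least $Q$, we get $F\ge Q$. Thus every upper bound is at most $2Q\le n$. Moreover,
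$$\sum_{s\in S}(\operatorname{ub}(s)-\operatorname{lb}(s))\ge2(1+\dots+K)\ge K^2\ge3rQ,$$
so (2) gives $\sum_s\operatorname{lb}(s)\le n$. Finally, $Q=O(Ur^2+\mu)$ and $n\le2Q^2$, so the construction takes the stated time.

**Correctness.** Suppose that $z$ solves the instance of List Equations. For $j\in[r]$, form a coalition from $g_j$, $P_j$, and $U-z_j$ tokens of $T_j$. Put all remaining main agents with $g_0$.

These $r+1$ coalitions have distinct sizes, all in $S$. Place each in the slot whose lower bound equals its size. The upper bounds of these slots sum to $2(r+1)Q-Q$. The fillers therefore fill all other slots exactly to their upper bounds.

The utility of $c_i^\pm$ is
$$\pm\sum_{j\in[r]}A_{ij}\big((U+z_j)-U\big)=\pm(Az)_i,\tag{3}$$
which is zero. For a token or counterweight placed with $g_0$, the contributions of $c_i^+$ and $c_i^-$ cancel. No other agent has a neighbor in its coalition. We have thus found a solution.

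Conversely, let $\pi$ be a solution. A guard has no positive edge, so its coalition contains only agents permitted to join it. In particular, the guards occupy a set $J$ of $r+1$ different slots, and these slots contain no fillers.

**Claim 3.1.** *Every main agent shares a coalition with a guard, and the size of every guard's coalition belongs to $S$.*

*Proof.* By (2), the unused capacity of the slots in $J$ is at most $2rQ$. We also have $s\le|\pi_s|$ for each $s$, and $\sum_{s\in J}|\pi_s|\le Q$. Hence
$$2rQ\ \ge\ \sum_{s\in J}(2Q-s-|\pi_s|)\ \ge\ 2(r+1)Q-2\sum_{s\in J}|\pi_s|\ \ge\ 2rQ.$$
Equality holds throughout. Thus $|\pi_s|=s$ for all $s\in J$, and these sizes sum to $Q$. ◀

By the claim, the coalition of $g_j$, for $j\in[r]$, consists of $g_j$, $P_j$, and $U-z_j$ tokens of $T_j$ for some $z_j\in[-U,U]$. Its size belongs to $S$ and lies in window $j$, so $z_j\in D_j$. All remaining main agents are with $g_0$. The utilities of the checkers are therefore given by (3). Since they are nonnegative for both signs, $Az=0$. ∎

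**Corollary 3.3.** *For every fixed $\varepsilon>0$, ASHG-SCC with symmetric binary valuations and $\nu\le n^\varepsilon$ is W[1]-hard parameterized by $\vartheta$.*

*Proof.* Add $M=(2Q)^{\lceil1/\varepsilon\rceil}$ fillers and one slot with both bounds equal to $M$. No guard can occupy this slot, because $M>Q$. The total unused capacity is unchanged, so the proof above still applies. Now $\nu\le Q+1\le n^\varepsilon$. ∎

## 4 Bounds with Small Nesting Depth

Fix a minimum vertex cover $C$, which can be found in time $2^\vartheta n^{O(1)}$ [6]. We first describe the problem that remains once the agents of $C$ have been placed.

Two agents outside $C$ have the same *type* if they give the same values to, and receive the same values from, each agent of $C$. There are at most $(2\omega+1)^{2\vartheta}$ types. For each type $\tau$ that occurs, let $n_\tau$ be its number of agents. We write $v_\tau(c)$ and $v_c(\tau)$ for the common values.

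**Lemma 4.1.** *Let $(C_1,\dots,C_q)$ be a partition of $C$, and let $j_1,\dots,j_q$ be distinct slots. Put $l_i=\operatorname{lb}(j_i)$ and $u_i=\operatorname{ub}(j_i)$. There is a solution with $\pi_{j_i}\cap C=C_i$ for all $i\in[q]$ if and only if there are nonnegative integers $x_{\tau,0},\dots,x_{\tau,q}$, for every type $\tau$, satisfying*
$$
\begin{aligned}
&\textstyle\sum_{i=0}^q x_{\tau,i}=n_\tau&&\text{for every }\tau,\\
&\textstyle v_c(C_i)+\sum_\tau v_c(\tau)x_{\tau,i}\ge0&&\text{for }i\in[q],\ c\in C_i,\\
&\textstyle l_i\le|C_i|+\sum_\tau x_{\tau,i}\le u_i&&\text{for }i\in[q],\\
&\textstyle\sum_j\operatorname{lb}(j)-\sum_{i\in[q]} l_i\le\sum_\tau x_{\tau,0}\le\sum_j\operatorname{ub}(j)-\sum_{i\in[q]} u_i,
\end{aligned}\tag{4}
$$
*where $x_{\tau,i}$ is omitted whenever $i\ge1$ and $v_\tau(C_i)<0$. This can be decided in time $(2\vartheta\omega)^{O(\vartheta^2)}n^{O(1)}$.*

*Proof.* For $i\ge1$, the variable $x_{\tau,i}$ counts the agents of type $\tau$ who join $C_i$. Each of them has utility $v_\tau(C_i)$. The omitted variables and the second line therefore express IR for these $q$ coalitions, and the third line expresses their size bounds.

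The variables $x_{\tau,0}$ count the remaining agents. These agents are pairwise nonadjacent, so any distribution of them is IR. They fit into the remaining slots exactly when the last line holds.

After adding slack variables, (4) is an N-fold ILP with one brick per type and one brick for the slacks. It has at most one local equation per brick, at most $3\vartheta+2$ global equations, and entries bounded by $\omega$. Theorem 2.3 gives the running time. ∎

Trying all placements of $C$ costs a factor $k^\vartheta$. To avoid it, we move coalitions to smaller slots. This requires removing agents without losing IR. Put
$$B=(2\vartheta\omega+1)^\vartheta\qquad\text{and}\qquad\Lambda=4B^4.$$

**Lemma 4.2.** *For every IR coalition $X$ that meets $C$, there is $d\in[\Lambda]$ with the following property. For every multiple $\delta$ of $d$ with $0\le\delta\le|X|-\Lambda$, there is $Y\subseteq X\setminus C$ such that $|Y|=\delta$ and $X\setminus Y$ is IR.*

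*Proof.* Associate with each agent $a\in X$ the vector $(v_c(a))_{c\in X\cap C}$. For each $c\in X\cap C$, add $v_c(X)\ge0$ auxiliary copies of the negative unit vector $-e_c$. The resulting family sums to zero, and its members have maximum norm at most $\omega$.

Consider a zero-sum subfamily with more than $B$ members, ordered as in Theorem 2.2. Its nonempty prefixes have at most $B$ different sums, so two of these coincide. The subfamily therefore splits into two nonempty zero-sum parts. Repeating this, we partition the whole family into zero-sum *blocks* of at most $B$ vectors each.

Call a block *removable* if it contains the vector of at least one agent, but of no agent of $C$. Its *length* is its number of agents. The removable blocks have total length at least $|X|-\vartheta B$.

Deleting the agents of any collection of removable blocks preserves IR. Indeed, the remaining agents outside $C$ keep their utilities. The new utility of $c\in X\cap C$ equals the number of auxiliary copies of $-e_c$ in the remaining blocks.

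It remains to choose blocks of total length $\delta$. For each length in $[B]$, *reserve* $3B^2$ removable blocks of that length, or all of them if there are fewer. The other removable blocks are *free*. Their total length is at least
$$|X|-\vartheta B-3B^4\ge|X|-\Lambda.$$
If there are no free blocks, only $\delta=0$ can occur, and we take $d=1$. Otherwise, let $\Phi$ be the set of lengths of free blocks. Put $d_0=\gcd\Phi$ and $d=B^2d_0\le\Lambda$.

Let $\delta\le|X|-\Lambda$ be a positive multiple of $d$. Take free blocks one at a time until the missing length $\rho$ is less than $B^2+B$. There are enough free blocks to do so. Then $B^2\le\rho<B^2+B$, and $d_0$ divides $\rho$.

Fix $p\in\Phi$. Modulo $p$, the set $\Phi$ generates the group of multiples of $d_0$, which has at most $p$ elements. Hence $\rho$ is congruent modulo $p$ to a sum $\sigma$ of at most $p-1$ elements of $\Phi$, with repetitions allowed. Since $\sigma<B^2\le\rho$, we have $\rho=\sigma+tp$ with $0\le t<B^2+B$. This representation uses each length in $\Phi$ at most $B^2+2B\le3B^2$ times, so the reserved blocks supply it. ∎

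**Theorem 4.3.** *ASHG-SCC can be solved in time $\nu^\vartheta\cdot(2\vartheta\omega)^{O(\vartheta^2)}\cdot n^{O(1)}$. The valuations need not be symmetric.*

*Proof.* We mark a small set of slots and show that it suffices to place $C$ in marked slots.

**Marking.** Assign to each slot the length of the longest strictly nested sequence that ends in it. This divides the slots into $\nu$ *layers*, none of which contains a strictly nested pair. Sort each layer lexicographically by $(\operatorname{lb},\operatorname{ub})$. Both bounds are then nondecreasing along the layer.

For $d\in[\Lambda]$, the *$d$-signature* of a slot with bounds $[l,u]$ is
$$\big(l\bmod d,\ \ u\bmod d,\ \ \min\{u-l,d\},\ \ \min\{l,2\Lambda\},\ \ \min\{u,2\Lambda\}\big).$$
For each layer, each $d\in[\Lambda]$, and each $d$-signature, mark the first $\vartheta$ slots of the layer with that signature, or all of them if there are fewer. At most $8\vartheta\Lambda^6\nu$ slots are marked.

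**Claim 4.1.** *Let $[l',u']$ and $[l,u]$ have the same $d$-signature, where $l'\le l$ and $u'\le u$. For all $s\in[l,u]$ and $s'\in[l',u']$, there is a multiple $\delta\ge0$ of $d$ such that*
$$s-\delta\in[l',u'],\qquad s'+\delta\in[l,u],$$
*and either $\delta=0$ or $s-\delta\ge\Lambda$.*

*Proof.* Put $\delta_1=l-l'$ and $\delta_2=u-u'$. Both are nonnegative multiples of $d$. Equality of the signatures also gives three facts:

- If $\delta_1\ne\delta_2$, then $u-l\ge d$ and $u'-l'\ge d$.
- If $\delta_1>0$, then $l'\ge2\Lambda$.
- If $\delta_2>0$, then $u'\ge2\Lambda$.

Suppose first that $\delta_1\le\delta_2$. Let $\delta$ be the least multiple of $d$ that is at least $\max\{\delta_1,s-u'\}$. Then $s-\delta\le u'$. Also $\delta_1\le\delta\le\delta_2$, which gives $s'+\delta\in[l,u]$. If $\delta=\delta_1$, then $s-\delta\ge l'$, and $l'\ge2\Lambda$ unless $\delta=0$. If $\delta>\delta_1$, then $\delta_2>\delta_1\ge0$, and minimality gives $s-\delta>u'-d\ge\max\{l',\Lambda\}$.

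Now suppose that $\delta_2<\delta_1$. Let $\delta$ be the least multiple of $d$ that is at least $\max\{\delta_2,l-s'\}$. Then $s'+\delta\ge l$. Also $\delta_2\le\delta\le\delta_1$, which gives $s-\delta\in[l',u']$, where $l'\ge2\Lambda$. If $\delta=\delta_2$, then $s'+\delta\le u$. Otherwise, minimality gives $s'+\delta<l+d\le u$. ◀

**Claim 4.2.** *If there is a solution, there is one in which every agent of $C$ is in a marked slot.*

*Proof.* Choose a solution with the fewest unmarked slots that meet $C$. Suppose that an unmarked slot $j$ holds a coalition $X$ meeting $C$. Let $d$ be given by Lemma 4.2 for $X$.

In the layer of $j$, there are $\vartheta$ marked slots that precede $j$ and have its $d$-signature. At most $\vartheta-1$ coalitions other than $X$ meet $C$. One of these marked slots, say $j'$, therefore holds a coalition $X'$ disjoint from $C$.

Apply Claim 4.1 with $s=|X|$ and $s'=|X'|$ to obtain $\delta$. Take a set $Y$ of size $\delta$ from Lemma 4.2, with $Y=\emptyset$ if $\delta=0$. Put $X\setminus Y$ in slot $j'$ and $X'\cup Y$ in slot $j$. Both size constraints hold. The first coalition is IR by the choice of $Y$, and the second is IR because it avoids $C$. This contradicts the choice of the solution. ◀

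The algorithm tries every map from $C$ to the marked slots and applies Lemma 4.1. It is correct by Claim 4.2. The number of maps is at most $(8\vartheta\Lambda^6\nu)^\vartheta=\nu^\vartheta(2\vartheta\omega)^{O(\vartheta^2)}$, which gives the running time. ∎

Together with Corollary 3.3, the next statement locates the threshold for tractability.

**Corollary 4.4.** *Let $\lambda$ be a computable, nondecreasing, unbounded function with positive integer values. On instances with $\nu\le n^{1/\lambda(n)}$, ASHG-SCC is FPT parameterized by $\vartheta+\omega$. This includes all instances with prescribed sizes, with a common lower bound, or with a common upper bound.*

*Proof.* If $\lambda(n)\ge\vartheta$, then $\nu^\vartheta\le n$. Otherwise, $n$ is bounded by a computable function of $\vartheta$. In both cases, Theorem 4.3 gives an FPT running time. The listed instances have $\nu=1$. ∎

## 5 The Exponent for Arbitrary Bounds

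We now prove a converse to Theorem 3.2. The slots occupied by $C$ are described by at most $3\vartheta$ numbers of $O(\log n)$ bits. We check these bits in two ways: slot by slot, to verify that the slots exist, and digit by digit, to verify system (4).

**Theorem 5.1.** *In time $f(\vartheta,\omega)n^{O(1)}$, an instance of ASHG-SCC can be transformed into an equivalent instance of Table SAT with $m=2\vartheta$ and $\ell\le6\log n+f(\vartheta,\omega)$.*

*Proof.* Let $P=(C_1,\dots,C_q)$ be an ordered partition of $C$. Regard the entries of $y=(j_i,l_i,u_i)_{i\in[\vartheta]}$ as unknowns, of which those with $i>q$ are unused. Add the inequalities $j_i+1\le j_{i+1}$ for $i<q$ to (4), and introduce slack variables. We obtain a system
$$M_Pz=b_P,\qquad z=(y,x),$$
over the nonnegative integers. The dimensions of $M_P$ and the sums of absolute values in its rows are at most some $\kappa=f(\vartheta,\omega)$.

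By Lemma 4.1, the game has a solution if and only if, for some $P$, this system has a solution satisfying
$$j_i\in[k],\qquad l_i=\operatorname{lb}(j_i),\qquad u_i=\operatorname{ub}(j_i)\qquad\text{for }i\in[q].\tag{5}$$
The entries of $b_P$ have absolute value at most $\omega n^2$. So do the entries of any such solution, once its unused entries are set to zero.

Let $h$ be the least integer with $2^{h\vartheta}>\omega n^2$, and put $\beta=2^h$. Write
$$z=\sum_{t=0}^{\vartheta-1}\beta^tz^{(t)},\qquad b_P=\sum_{t=0}^{\vartheta-1}\beta^tb_P^{(t)}.$$
The entries of $z^{(t)}$ lie in $[0,\beta-1]$. For a negative entry of $b_P$, we negate the digits of its absolute value.

Then $M_Pz=b_P$ if and only if there are integer *carry vectors* $\gamma_0,\dots,\gamma_\vartheta$ of maximum norm at most $\kappa+1$, with $\gamma_0=\gamma_\vartheta=0$, such that
$$M_Pz^{(t)}+\gamma_t=b_P^{(t)}+\beta\gamma_{t+1}\qquad\text{for }t\in[0,\vartheta-1].\tag{6}$$
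For sufficiency, multiply (6) by $\beta^t$ and sum over $t$. For necessity, take
$$\gamma_t=\beta^{-t}\sum_{t'<t}\beta^{t'}\big(M_Pz^{(t')}-b_P^{(t')}\big).$$
This vector is integral, because the sum over all $t'$ vanishes and the omitted terms are divisible by $\beta^t$. Its norm is at most $\kappa+1$, because numbers with $t$ digits have absolute value less than $\beta^t$.

**Construction.** The Boolean variables encode $P$, the carry vectors, and the $h\vartheta$ bits of each entry of $y$. Each table rejects invalid encodings of the objects that it reads. There are two kinds of tables.

- For $i\in[\vartheta]$, a table reads $P$ and $(j_i,l_i,u_i)$. It accepts if $i>q$ or (5) holds for $i$.
- For $t\in[0,\vartheta-1]$, a table reads $P$, $y^{(t)}$, $\gamma_t$, and $\gamma_{t+1}$. It accepts if some vector $x^{(t)}$ with entries in $[0,\beta-1]$ makes (6) hold for $t$.

**Correctness.** The vector $x^{(t)}$ occurs in (6) for only one value of $t$, so these vectors can be chosen independently. The tables are therefore simultaneously satisfiable exactly when (5) and (6) are.

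Each table reads $3h\vartheta\le3\log(\omega n^2)+3\vartheta$ bits of $y$ and at most $f(\vartheta,\omega)$ other bits. It thus has at most $f(\vartheta,\omega)n^6$ entries. Each entry can be computed in FPT time by Theorem 2.4. ∎

**Corollary 5.2.** *ASHG-SCC is W[1]-complete parameterized by $\vartheta+\omega$. Moreover, the following hold for every computable nondecreasing function $e\ge1$.*

1. *If Table SAT is solvable in time $f(m)2^{e(m)\ell}$, then ASHG-SCC is solvable in time $f(\vartheta,\omega)n^{O(e(2\vartheta))}$.*
2. *If ASHG-SCC with symmetric binary valuations is solvable in time $f(\vartheta)n^{e(\vartheta)}$, then Table SAT is solvable in time $f(m)2^{O(e(16m))\ell}$.*

*Proof.* Combine Theorems 3.2 and 5.1 with the W[1]-completeness of Table SAT. ∎

A constraint satisfaction problem with $m$ constraints of arity two over a domain of size $\eta$ can be written as an instance of Table SAT with $\ell=2\lceil\log\eta\rceil$. An $f(\vartheta)n^{o(\vartheta)}$ algorithm for symmetric binary games would therefore solve all such problems in time $f(m)\eta^{o(m)}$. We know of no algorithm that does this; see [16] for background.

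The reductions in Section 2.2 also relate the exponent to Clique. An $f(t)\eta^{o(t)}$ algorithm for $t$-Clique would give exponent $o(\vartheta)$ for bounded weights. Conversely, exponent $o(\sqrt\vartheta)$ for symmetric binary games would give such a Clique algorithm.

## 6 Conclusions

Unless FPT = W[1], small weights and a small vertex cover do not make individual rationality fixed-parameter tractable under general size constraints. They do suffice when the size intervals are not deeply nested, however many coalitions there are. Prescribed sizes are thus easier than size ranges for these parameters.

Our lower bound on the exponent is linear relative to Table SAT, but only of order $\sqrt\vartheta$ relative to Clique. By our two reductions, a parameter-linear reduction from Clique to games with bounded weights exists if and only if there is one from Clique to Table SAT. We leave this open. Another question is whether Theorem 4.3 extends from vertex cover to vertex integrity.
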